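\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\se}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}

\title{Discovering Unvisited States via Birth-Death Augmented Dynamics:\\ A Threshold at the Fourth Power of the Barrier Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Birth-death augmented Langevin dynamics is used to balance particles between metastable states that are already occupied. Finding an empty state is usually left to the diffusion, which needs a time exponential in the barrier height.
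We prove that the birth-death term of Pampel, Holbach, Hartung, and Valsson can find empty states at polynomial cost, and we determine how large its rate factor $\tau$ has to be.
We study the continuous-time overdamped system of $N$ particles in $\R^d$, with a Gaussian kernel of fixed bandwidth, on confining landscapes with nondegenerate global minima and barriers proportional to $\beta$.
Let $\tau\ge\beta^{4+\eps}$ and $N\ge\tau^{(d+3)/2}$, and start the particles anywhere in a bounded set.
If the global minima lie on a line, then at every fixed positive time the empirical measure approaches the equilibrium distribution weakly as $\beta\to\infty$.
This covers any number of wells in one dimension and double wells in every dimension.
For other arrangements of the minima, any prescribed accuracy is reached in a time independent of $\beta$, provided that the target is smoothed with a suitably wider kernel than the particles.
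The exponent $4$ is sharp. In the tilted quartic double well with $\tau\le\beta^{4-\eps}$ and $0<\eps\le2$, polynomially many particles started in the deeper well need a time of at least $\exp(c\beta^{\eps/2})$ to cross the barrier.
\end{abstract}

\maketitle

\section{Introduction}

Sampling a rare event energy landscape involves two tasks: the metastable states have to be found, and they have to be given their correct weights. For Langevin dynamics, both take a time that grows exponentially with the barrier height. Running polynomially many independent copies does not change this.

Lu, Lu, and Nolen~\cite{LLN} addressed the second task by killing particles in overpopulated regions and duplicating them in underpopulated ones. Their mean-field equation converges at a rate independent of the barriers if the initial density is bounded below by a multiple of the target. Lu, Slep\v{c}ev, and Wang~\cite{LSW} relaxed the hypotheses and studied kernel approximations in the limit of vanishing bandwidth. Lazi\'c, Liu, and Majka~\cite{LLM} proved propagation of chaos on finite time intervals for kernelized birth-death flows, using weighted particles on a compact space without diffusion.

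Pampel, Holbach, Hartung, and Valsson~\cite{PHHV} introduced the birth-death term $\Lambda^{\mathrm{mu}}$, in which the particles and the target are smoothed with the same kernel, together with a rate factor $\tau$. They proved convergence of the mean-field equation under a log-Sobolev inequality and a covariance condition, and they observed numerically that the speed of equilibration does not depend on the barrier height. Their main-text simulations begin with particles in both wells.

These results leave the first task open for a finite ensemble. A birth only copies an existing particle, so it is natural to expect that a new state must be found by the diffusion. Tan and Lu~\cite{TL} identify this as the limitation of the method and add a second, hotter ensemble for exploration. Rapid convergence on multimodal landscapes has been proved for tempering and annealing schemes~\cite{Son,AIS}, but these change the temperature.

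Here we show that the algorithm of Ref.~\cite{PHHV} can carry out both tasks, with no change to the forces or the temperature. Let the barriers be proportional to $\beta$. If $\tau\ge\beta^{4+\eps}$ and the global minima are collinear, a polynomially large ensemble started in a single well equilibrates in a time that tends to zero as $\beta\to\infty$ (Theorem~1). For other arrangements of the minima, a variant with two bandwidths reaches any fixed accuracy in bounded time (Theorem~2). For a class of one-dimensional landscapes that includes the double well of Ref.~\cite{PHHV}, crossing takes superpolynomial time if $\tau\le\beta^{4-\eps}$ and the ensemble is of polynomial size (Theorem~3). All three statements concern the finite particle system in continuous time, and no mean-field limit is used.

Several ingredients come from other fields. Selective copying of walkers underlies go-with-the-winners and weighted ensemble methods~\cite{AV,HK}. The splitting of a population under competition is known as evolutionary branching~\cite{DD}, and was established for rare mutations in Ref.~\cite{CM}. Our Lyapunov function is the quadratic energy of symmetric competition models~\cite{Mac,JR}, which is also a squared maximum mean discrepancy~\cite{Arbel}. We analyze its critical points by counting zeros of Gaussian convolutions~\cite{Karlin}, a technique applied to weighted discrepancy minimization in Ref.~\cite{LKS}. The main new steps are an estimate showing that fast selection removes a drift of size $\beta$ from the energy balance, and the matching confinement result.

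Section~\ref{sec:overview} explains the mechanism. Section~\ref{sec:theory} contains the theorems and their proofs. Section~\ref{sec:impl} turns them into a sampling guarantee in total variation, Section~\ref{sec:appl} treats two examples, and Section~\ref{sec:summary} lists what remains open.

\section{Overview of the mechanism}\label{sec:overview}

This section is heuristic and is not used in the proofs.

Suppose that all particles form one narrow cluster in the left well of a double well. The birth-death term favors particles at which $K*\pi$ is large compared with the smoothed particle density. The function $K*\pi$ contains the Gaussian tail of the empty right well, and this tail does not shrink when the barrier grows. The particles on the right edge of the cluster therefore have an advantage.

Let $g$ be the slope of this advantage. Diffusion and selection together produce a traveling cluster of width $(\tau g)^{-1/3}$ and speed $(\tau g)^{1/3}$, up to logarithms of $N$~\cite{TLK}. It climbs against a force of size $\beta$ until $g\approx\beta^3/\tau$, and its width is then about $1/\beta$.

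The slope vanishes at a local maximum $x_*$ of $K*\pi$, so the cluster stalls at a distance of order $\beta^3/\tau$ from $x_*$. At $x_*$ itself, both edges of the cluster would be favored over its center, and it would split. One part would return to the left well and the other would cross to the right well. For this to happen, the width $1/\beta$ must exceed the remaining distance $\beta^3/\tau$. This is the condition $\tau\gtrsim\beta^4$.

\section{Theory}\label{sec:theory}

\subsection{Overdamped Langevin dynamics with a birth-death process}

We set the diffusion coefficient to one and write
\begin{equation}
 \pi_\beta\propto e^{-\beta U-V},\qquad b=-\beta\nabla U-\nabla V .
\end{equation}
The fixed tilt $V$ allows the weights of the wells to stay of order one while the barriers grow. The following assumption is in force throughout.

\medskip
\noindent\textbf{Assumption (A).} The functions $U,V\in C^2(\R^d)$ satisfy
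\[
 |\nabla U|\le C(1+|x|)^q,\qquad x\cdot\nabla U\ge c|x|^2-C,\qquad |\nabla V|\le C(1+|x|)
\]
for some $c,C>0$ and $q\ge1$. The function $U$ has finitely many global minimizers $y_1,\dots,y_m$, each with positive definite Hessian.
\medskip

Nothing is assumed about the other critical points of $U$. For large $\beta$, the Laplace method shows that each moment of $\pi_\beta$ is bounded uniformly in $\beta$, and that $\pi_\beta$ converges weakly to a measure $\pi_\infty=\sum_jw_j\delta_{y_j}$ with all $w_j>0$. Moreover,
\begin{equation}\label{eq:drift}
 |b|\le C\beta(1+|x|)^q,\qquad x\cdot b\le C\beta(1+|x|^2).
\end{equation}

Let $K_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$, and write $K=K_\sigma$. The birth-death term is built from a target probability measure $\nu_\beta$ through $p=K*\nu_\beta$. The choice $\nu_\beta=\pi_\beta$ gives the term $\Lambda^{\mathrm{mu}}$ of Ref.~\cite{PHHV}. We write $\mu(f)=\int f\diff\mu$.

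\subsection{The interacting particle system}

There are $N\ge2$ particles with empirical measure $\mu_t=N^{-1}\sum_i\delta_{x_i(t)}$. Their initial positions are arbitrary points of a ball that does not depend on $\beta$. Between jumps they follow $\diff x_i=b(x_i)\diff t+\sqrt2\diff W_i$, with independent Brownian motions $W_i$. Put
\begin{equation}
 \Lambda=\log\frac{K*\mu}{p}-\mu\Big(\log\frac{K*\mu}{p}\Big),\qquad \Lambda_i=\Lambda(x_i).
\end{equation}
For $i\ne j$, particle $i$ is replaced by a copy of particle $j$ at rate
\begin{equation}
 \frac{\tau}{N-1}\,(\Lambda_i^++\Lambda_j^-).
\end{equation}
This is the exponential clock mechanism of Ref.~\cite{PHHV}, where $\tau$ is called $\tau_\alpha$. The total jump rate is $\tau N\mu(|\Lambda|)$. Summing over pairs and using $\mu(\Lambda)=0$, we find that $\mu_t(f)$ has drift
\begin{equation}\label{eq:gen}
 \mu(\Delta f+b\cdot\nabla f-\omega\Lambda f),\qquad \omega=\frac{\tau N}{N-1}\in[\tau,2\tau].
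\end{equation}
The same formula holds if $f$ also depends on a label that is inherited at births.

The process does not explode. Indeed, let $\Phi=\log\sum_i\exp(1+|x_i|^2)$. A jump raises $\Phi$ by at most $\log2$. For fixed $\beta,\tau,N$, the jump rate, the diffusive drift of $\Phi$, and its quadratic variation rate are all at most $C\Phi$. Hence $e^{-C_kt}\Phi^k$ is a supermartingale for suitable $C_k$, and $\sup_{t\le T}\Phi$ has moments of all orders. This also justifies taking expectations in It\^o's formula below.

\subsection{Theoretical results}

For finite measures, $\dBL(\mu,\mu')$ is the supremum of $|\mu(f)-\mu'(f)|$ over $1$-Lipschitz functions with $|f|\le1$. The first two theorems concern the regime in which, for a fixed $\eps>0$,
\begin{equation}\label{eq:fast}
 \tau\ge\beta^{4+\eps},\qquad N\ge\tau^{(d+3)/2}.
\end{equation}

\noindent\textbf{Theorem 1.} Assume (A) and Eq.~\eqref{eq:fast}, and let $\nu_\beta=\pi_\beta$. Suppose that $y_1,\dots,y_m$ lie on a line, which is automatic if $d=1$ or $m\le2$. Then, for every bandwidth $\sigma>0$ and every $t>0$,
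\begin{equation}
 \lim_{\beta\to\infty}\E\,\dBL(\mu_t,\pi_\beta)=0 .
\end{equation}

\noindent\textbf{Theorem 2.} Assume (A) and Eq.~\eqref{eq:fast}. Fix $s>0$, and let either $\nu_\beta=K_s*\pi_\beta$ or $\nu_\beta=K_s$. For every $\delta>0$ there is a $\sigma_0>0$ with the following property. For each $\sigma\le\sigma_0$ there is a $t_0<\infty$, independent of $\beta$, such that for every fixed $t\ge t_0$,
\begin{equation}
 \limsup_{\beta\to\infty}\E\,\dBL(\mu_t,\nu_\beta)\le\delta .
\end{equation}

With the first choice in Theorem~2, the algorithm changes only in that $\pi_\beta$ is smoothed with bandwidth $(s^2+\sigma^2)^{1/2}$ instead of $\sigma$. Since $\dBL(K_s*\pi_\beta,\pi_\beta)\le s\sqrt d$, any prescribed accuracy can be reached. With the second choice, the birth-death term uses no information about the landscape, and it spreads the particles over a Gaussian profile of any desired width.

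For the lower bound, let $d=1$ and $m\ge2$, and let $y$ be the leftmost global minimizer. The function $g=(\log K*\pi_\infty)'$ is positive on $(-\infty,y]$ and negative at the rightmost minimizer. Let $x_*>y$ be its smallest zero.

\medskip
\noindent\textbf{Theorem 3.} Assume (A) with $d=1$ and $m\ge2$, and let $\nu_\beta=\pi_\beta$. Suppose that $U'>0$ on $(y,x_*]$ and that $g'(x_*)<0$. Start all particles at $y$, fix $x^\dagger>x_*$, and let $\zeta$ be the first time at which a particle reaches $x^\dagger$. There are $c,C>0$ such that, for all $\beta\ge C$, $N\ge2$, $\tau>0$, and $T>0$,
\begin{equation}\label{eq:lower}
 \P(\zeta\le T)\le C(1+T)N\beta^4\exp\Big(-c\min\Big\{\beta,\frac{\beta^2}{\sqrt\tau}\Big\}\Big).
\end{equation}

\noindent\textbf{Remark.} The proofs of Theorems 1 and 2 use the drift only through Eq.~\eqref{eq:drift}, and they use no relation between the drift and the target. The drift of each particle may therefore be any progressively measurable process obeying these bounds. For example, $x_i$ may consist of $d$ Cartesian coordinates of a larger overdamped system whose full state is copied at each birth. No separation of time scales is needed. The conclusion then concerns the distribution of these $d$ coordinates.

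\subsection{The energy balance}

In this subsection and the next two, we work in the setting of Theorem~1 or~2. Thus $\nu_\beta$ has uniformly bounded moments and converges weakly to a limit $\nu$. We fix a time horizon $T$, take $\beta$ large, and write
\[
 \av{X}=\E\int_0^TX_t\diff t .
\]
Constants may depend on $T$ and $\sigma$ unless stated otherwise, but never on $\beta$, $\tau$, or $N$.

For a finite signed measure $\eta$, let $\|\eta\|_K^2=\eta(K*\eta)$. This is positive for $\eta\ne0$, because the Fourier transform of $K$ is positive.

To remove the centering from $\Lambda$, we attach an auxiliary total mass $z_t>0$ to the ensemble. Define
\begin{equation}
 \rho=z\mu,\qquad F=p-K*\rho,\qquad S=\log\frac{p}{K*\rho},\qquad \cE_\beta(\rho)=\tfrac12\|\nu_\beta-\rho\|_K^2,
\end{equation}
where $z$ solves
\begin{equation}\label{eq:z}
 \dot z=\omega\rho(S),\qquad z_0=\mu_0(p)/\|\mu_0\|_K^2 .
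\end{equation}
This is a linear equation for $\log z$, and it does not affect the particles. Since $S-\mu(S)=-\Lambda$, Eq.~\eqref{eq:gen} shows that $\rho_t(f)$ has drift
\begin{equation}\label{eq:genrho}
 \rho(\Delta f+b\cdot\nabla f+\omega Sf).
\end{equation}
A jump changes $\rho$ by $(z/N)(\delta_{x_j}-\delta_{x_i})$, and
\begin{equation}\label{eq:rate}
 \text{total jump rate}\le2\tau N\rho(|S|)/z .
\end{equation}
Because $\mu_0$ is supported in a fixed ball, we have $z_0\le C$, and there is a $c_0>0$ with
\begin{equation}\label{eq:gap}
 \cE_\beta(\rho_0)=\tfrac12\|\nu_\beta\|_K^2-\frac{\mu_0(p)^2}{2\|\mu_0\|_K^2}\le\tfrac12\|\nu_\beta\|_K^2-c_0 .
\end{equation}

Partition $\R^d$ into cubes $\square$ of side $\sigma$. On each cube, $K*\rho\ge c_d\,\sigma^{-d}\rho(\square)$. Hence, for every finite measure $\rho$ and every $f\ge0$,
\begin{equation}\label{eq:cell}
 \rho\Big(\frac{f}{K*\rho}\Big)\le C_d\sum_\square\sigma^d\sup_\square f .
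\end{equation}

\noindent\textbf{Lemma 1.} For all $t$, we have $z_t\le C$ almost surely and $\E\rho_t((1+|x|^2)^k)\le C_k$ for each $k$ and large $\beta$. In the setting of Theorem~2, these constants are independent of $\sigma\le1$.

\medskip
\noindent\textbf{Proof.} The moment bounds on $\nu_\beta$ give $p\le C_k(1+|x|)^{-k}$ for every $k$. In Theorem~2 this holds uniformly in $\sigma\le1$, and so does the bound on $z_0$. Let $\phi=(1+|x|^2)^k$. From $S\le p/(K*\rho)-1$ and Eq.~\eqref{eq:cell} we obtain
\[
 \rho(S\phi)\le C_k-\rho(\phi).
\]
For $k=0$ this gives $\dot z\le\omega(C_0-z)$. For general $k$, we also use $\Delta\phi+b\cdot\nabla\phi\le C_k\beta\phi\le\omega\phi/2$, and apply Gronwall's lemma to Eq.~\eqref{eq:genrho}. \hfill$\square$

\medskip
It follows that $F$ and each of its derivatives are uniformly bounded, and that $\int F^2\diff x\le C$. Since $p$ and $K*\rho$ are bounded, the mean value theorem gives
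\begin{equation}\label{eq:FS}
 0\le F^2\le C\,FS .
\end{equation}

The next proposition is the central estimate. The force $b$ is of size $\beta$, but it drops out of the energy balance.

\medskip
\noindent\textbf{Proposition 1.} Under Eq.~\eqref{eq:fast}, as $\beta\to\infty$, we have $\av{\rho(F^2+|\nabla F|+|S|)}\to0$ and
\begin{equation}\label{eq:balance}
 \cE_\beta(\rho_t)=\cE_\beta(\rho_0)-\int_0^t\rho(\Delta F+\omega FS)\diff t'+\xi_t,\qquad \E\sup_{t\le T}|\xi_t|\to0 .
\end{equation}

\noindent\textbf{Proof.} Put $\cD=1+\omega\av{\rho(FS)}$, which is finite. Let $R=\tau^a$, where $a>0$ is fixed so small that
\begin{equation}\label{eq:a}
 \Big(q+\frac d4\Big)a<\frac14-\frac1{4+\eps}.
\end{equation}

\emph{Step 1: the selection intensity.} Where $S>0$, we have $S\le F/(K*\rho)$, and hence $S^2\le FS/(K*\rho)$. On $\{|x|\le R\}$ we apply the Cauchy--Schwarz inequality and Eq.~\eqref{eq:cell}. On the complement we use $S^+\le p/(K*\rho)$, Eq.~\eqref{eq:cell}, and the decay of $p$. This gives
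\[
 \rho(S^+)\le CR^{d/2}\rho(FS)^{1/2}+C/\tau .
\]
By Eq.~\eqref{eq:z}, $\omega\av{\rho(S)}=\E z_T-z_0\ge-C$. Since $|S|=2S^+-S$, we conclude that
\begin{equation}\label{eq:S}
 \av{\rho(|S|)}\le CR^{d/2}\tau^{-1/2}\cD^{1/2}.
\end{equation}

\emph{Step 2: spatial regularity of the ensemble.} Let $\chi$ be a smooth, even, compactly supported mollifier at scale $\tau^{-1/2}$, and put $u=\chi*\rho$. Then $0\le u\le C\tau^{d/2}$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(u)=\log(1+\tau u)$, and let
\[
 \mathcal H=\int\varphi(u)\diff x,\qquad \mathcal I=\int\frac{|\nabla u|^2}{u+1/\tau}\diff x .
\]
We have $0\le\varphi'(u)\le C\log\tau$, $0\le\mathcal H\le C\log\tau$, and $0\le\varphi''\le\tau$.

By It\^o's formula, the drift of $\mathcal H$ is Eq.~\eqref{eq:genrho} with $f=\chi*\varphi'(u)$, plus second-order corrections. The Laplacian contributes $-\mathcal I$. The force contributes
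\[
 \int\frac{\chi*(b\rho)\cdot\nabla u}{u+1/\tau}\diff x\le\tfrac12\mathcal I+\tfrac12\rho(|b|^2),
\]
where we used $|\chi*(b\rho)|^2\le u\,\chi*(|b|^2\rho)$. Selection contributes at most $C\tau\log\tau\,\rho(|S|)$.

The Brownian correction is at most $C\tau\|\nabla\chi\|_2^2/N\le C\tau^{2+d/2}/N$. The second-order Taylor remainder of a single jump is at most $C\tau z^2\|\chi\|_2^2/N^2$. By Eq.~\eqref{eq:rate}, the jump correction is therefore at most $C\tau^{2+d/2}\rho(|S|)/N$. By Eq.~\eqref{eq:fast}, the two corrections together are at most $C\tau^{1/2}(1+\rho(|S|))$.

We integrate in time and take expectations. Lemma~1 gives $\av{\rho(|b|^2)}\le C\beta^2\le C\tau^{1/2}$. With Eq.~\eqref{eq:S}, we obtain
\begin{equation}\label{eq:I}
 \av{\mathcal I}\le CR^{d/2}\tau^{1/2}(\log\tau)\,\cD^{1/2}.
\end{equation}

\emph{Step 3: the gradient of $F$ at the particles.} Let $v=\nabla F/(|\nabla F|^2+\tau^{-1/2})^{1/2}$. Then
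\[
 |v|\le1,\qquad|\nabla\cdot v|\le C\tau^{1/4},\qquad|\nabla F|\le\tau^{-1/4}+v\cdot\nabla F .
\]
Replacing $\rho$ by $u$ changes the integral of $|\nabla F|$ by at most $C\tau^{-1/2}$. Integration by parts then yields
\begin{align*}
 \rho(|\nabla F|)&\le C\tau^{-1/4}-\int F\,(u\,\nabla\cdot v+v\cdot\nabla u)\diff x\\
 &\le C\tau^{-1/4}+C\Big(\int F^2(u+1/\tau)\diff x\Big)^{1/2}\big(\tau^{1/4}+\mathcal I^{1/2}\big).
\end{align*}
The integral in the last line is at most $2\rho(F^2)+C/\tau$. By Eq.~\eqref{eq:FS}, its average is at most $C\cD/\tau$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:I} give
\begin{equation}\label{eq:grad}
 \av{\rho(|\nabla F|)}\le C\tau^{-1/4}R^{d/4}(\log\tau)^{1/2}\cD^{3/4}.
\end{equation}
Splitting at $|x|=R$ and using Lemma~1, we get, for any $k$,
\begin{equation}\label{eq:force}
 \av{\rho(|b||\nabla F|)}\le C\beta R^q\av{\rho(|\nabla F|)}+C_k\beta R^{-k}.
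\end{equation}
By Eqs.~\eqref{eq:fast}, \eqref{eq:a}, and \eqref{eq:grad}, the right-hand side is $o(1)\cD$ if $k$ is large.

\emph{Step 4: closing the estimate.} The first variation of $\cE_\beta$ is $-F$. It\^o's formula gives the identity in Eq.~\eqref{eq:balance} with
\[
 \xi_t=\int_0^t\big(r-\rho(b\cdot\nabla F)\big)\diff t'+M_t,
\]
where $M$ is a martingale and $r$ is the second-order correction. The Brownian part of $r$ equals $-z^2\Delta K(0)/N$. A jump has remainder at most $K(0)z^2/N^2$ and changes $\cE_\beta$ by at most $Cz/N$. By Eq.~\eqref{eq:rate}, both $|r|$ and the rate of the predictable quadratic variation of $M$ are at most $C(1+\tau\rho(|S|))/N$. The average of this bound is $o(1)\cD$ by Eq.~\eqref{eq:S}.

We take expectations at $t=T$. Since $\cE_\beta$ and $\rho(\Delta F)$ are bounded, we obtain $\cD\le C+o(1)\cD$. Hence $\cD\le C$. All claims now follow from Eqs.~\eqref{eq:FS}, \eqref{eq:S}, \eqref{eq:grad}, \eqref{eq:force}, and Doob's inequality. \hfill$\square$

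\subsection{Critical measures}

We now pass to the limiting target $\nu$. For a finite nonnegative measure $\rho$, let $F_\rho=K*(\nu-\rho)$ and
\[
 \cE(\rho)=\tfrac12\|\nu-\rho\|_K^2,\qquad G(\rho)=\rho(\Delta F_\rho),\qquad Q(\rho)=\rho(F_\rho^2+|\nabla F_\rho|).
\]
On any set of measures with bounded mass, these functionals are bounded and weakly continuous, and they differ uniformly by $o(1)$ from their versions with $\nu_\beta$. The zero measure has energy $\cE_*=\frac12\|\nu\|_K^2$.

We call $\rho$ \emph{critical} if $Q(\rho)=0$, that is, if $F_\rho$ and $\nabla F_\rho$ vanish on its support. Let $\cS$ be the set of critical measures. It contains $0$ and $\nu$, and $G$ vanishes at both. For $\rho\in\cS$ we have $K*\rho=K*\nu$ on the support of $\rho$. Hence Eq.~\eqref{eq:cell} bounds every moment of $\rho$, uniformly in $\sigma\le1$ in the setting of Theorem~2. In particular, $\cS$ is weakly compact.

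Proposition~1 says that the ensemble spends almost all of its time near $\cS$, and that it loses energy there at rate at least $G$. The next lemma makes this precise.

\medskip
\noindent\textbf{Lemma 2.} Let $\beta_n\to\infty$, and let $B_n$ be events for the $n$th system with $\inf_n\P(B_n)>0$. Along a subsequence, there are sample paths $\rho^n$ from $B_n$, a function $\se$ on $[0,T]$, and probability measures $\Gamma_t$ on $\cS$ such that:
\begin{enumerate}
\item[(i)] $\cE(\rho^n_t)\to\se(t)$ for every $t$, and $\limsup_n\sup_t\cE(\rho^n_t)\le\sup_t\se(t)$;
\item[(ii)] for almost every $t$, $\Gamma_t$ is concentrated on $\{\rho\in\cS:\cE(\rho)=\se(t)\}$;
\item[(iii)] $\se(0)\le\cE_*-c_0$, and $\se(t_2)\le\se(t_1)-\int_{t_1}^{t_2}\Gamma_t(G)\diff t$ for all $t_1\le t_2$.
\end{enumerate}

\noindent\textbf{Proof.} By Lemma~1, Proposition~1, and Markov's inequality, we can choose paths from $B_n$ for which $\int_0^T\rho^n_t(|x|^2)\diff t$ is bounded, $\int_0^TQ(\rho_t^n)\diff t\to0$, and
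\begin{equation}\label{eq:path}
 \cE(\rho^n_{t_2})\le\cE(\rho^n_{t_1})-\int_{t_1}^{t_2}G(\rho^n_t)\diff t+o(1)
\end{equation}
uniformly in $t_1\le t_2$. Here we dropped the term $\omega FS\ge0$.

Since $|G|\le C$, the function $\cE(\rho_t^n)-Ct$ is within $o(1)$ of its running infimum. Helly's selection theorem gives the pointwise convergence in (i). Applying Eq.~\eqref{eq:path} on a fine grid of times gives the bound on the supremum.

The measures $\diff t\,\delta_{\rho^n_t}(\diff\rho)$ are tight by the moment bound. Let $\diff t\,\Gamma_t(\diff\rho)$ be a limit point. The functions $Q(\rho)$ and $|\cE(\rho)-\se(t)|$ are bounded and are continuous outside a countable set of times. Their integrals tend to zero, which proves (ii). Statement (iii) is the limit of Eqs.~\eqref{eq:gap} and \eqref{eq:path}. \hfill$\square$

\medskip
It remains to determine the sign of $G$ on $\cS$. A positive sign means that diffusion lowers the energy, which is the splitting described in Section~\ref{sec:overview}.

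\medskip
\noindent\textbf{Lemma 3.} Let $\nu$ be supported on finitely many points of a line. Then every $\rho\in\cS\setminus\{0,\nu\}$ has finite support and satisfies $G(\rho)>0$. Moreover, $\cE(\cS)$ has Lebesgue measure zero.

\medskip
\noindent\textbf{Proof.} First let $d=1$. We use the following form of Descartes' rule~\cite{Karlin}. Suppose that a finite signed measure $\eta\ne0$ has one sign on each of $n+1$ consecutive, possibly degenerate, intervals that partition $\R$. Then $K*\eta$ has at most $n$ real zeros, counted with multiplicity.

Take $\eta=\nu-\rho$. It is nonpositive away from the $m$ atoms of $\nu$, so $F_\rho$ has at most $2m$ zeros. Hence $\rho$ has a finite number $k\ge1$ of atoms. Now $\eta$ is nonnegative away from these $k$ atoms, so $F_\rho$ has at most $2k$ zeros.

Each atom of $\rho$ is at least a double zero. Therefore each is exactly a double zero, and there are no other zeros. Thus $F_\rho$ does not change sign. Since $\nu(F_\rho)=\eta(F_\rho)=\|\eta\|_K^2>0$, it is nonnegative. Consequently $F_\rho''>0$ at every atom, and $G(\rho)>0$.

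For $d\ge2$, choose coordinates in which the line is the first axis. The Gaussian kernel satisfies
\[
 \sigma^2\partial_jF_\rho+x^{(j)}F_\rho=K*\big(x^{(j)}(\nu-\rho)\big).
\]
For $j\ge2$ we have $x^{(j)}\nu=0$, so $K*(x^{(j)}\rho)$ vanishes on the support of $\rho$. Integrating against $x^{(j)}\rho$ gives $\|x^{(j)}\rho\|_K=0$. Hence $\rho$ is supported on the line. Then $F_\rho$ is the product of its one-dimensional version and a Gaussian in the other variables. The transverse second derivatives vanish at the atoms, and the one-dimensional result applies.

Finally, a critical measure with $k$ atoms is a critical point of the smooth function $(m_i,x_i)_{i\le k}\mapsto\cE(\sum_im_i\delta_{x_i})$. Sard's theorem, applied for each $k$, shows that $\cE(\cS)$ is a null set. \hfill$\square$

\medskip
\noindent\textbf{Lemma 4.} Let $\nu$ be a finite mixture of translates of $K_s$, and let $\delta'>0$. If $\sigma$ is sufficiently small, then every $\rho\in\cS\setminus\{0\}$ with $\cE(\rho)\ge\delta'$ satisfies $G(\rho)>0$.

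\medskip
\noindent\textbf{Proof.} Consider a sequence $\sigma\to0$ and nonzero critical measures $\rho$ with $G(\rho)\le0$. We must show that $\cE(\rho)\to0$. In this proof, constants do not depend on $\sigma$.

Let $h=\sigma/\sqrt2$, $f=K_h*\rho$, and $\bar p=K*\nu$. Then
\[
 \rho(\bar p)=\rho(K*\rho)=\|f\|_2^2,\qquad G(\rho)=\|\nabla f\|_2^2+\rho(\Delta\bar p).
\]
The function $\bar p$ is a Gaussian mixture with fixed centers and variance $s^2+\sigma^2$. Hence there is a fixed ball $B$ such that $\Delta\bar p\ge\bar p-C\mathbf 1_B$. The inequality $G(\rho)\le0$ therefore implies
\begin{equation}\label{eq:H1}
 \|f\|_{H^1}^2\le C\rho(B)\le C .
\end{equation}
In particular, $\rho(B)>0$.

We next bound $\rho(B)$ from below. Let $f_B=K_h*(\mathbf 1_B\rho)\le f$. Choose $r>2$ such that $H^1$ embeds in $L^r$. Interpolation gives an $\alpha\in(0,1)$ with $\|f_B\|_2\le\rho(B)^\alpha\|f\|_r^{1-\alpha}$. Since $K*\rho=\bar p\ge c$ on the part of the support of $\rho$ that lies in $B$, Eq.~\eqref{eq:H1} yields
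\[
 c\rho(B)\le\rho(\mathbf 1_B\,K*\rho)=\int ff_B\diff x\le C\rho(B)^{1+\alpha/2}.
\]
Thus $\rho(B)\ge c'>0$, and $\|f\|_2^2=\rho(\bar p)$ stays bounded away from zero.

By Eq.~\eqref{eq:H1} and the uniform moment bounds, every subsequence has a further subsequence along which $f$ converges in $L^2(\R^d)$ to some nonzero $f_\infty\in H^1$. For $\phi\in C_c^\infty$, criticality gives
\[
 \rho(\phi\bar p)=\int f\,K_h*(\phi\rho)\diff x .
\]
Moreover, $|K_h*(\phi\rho)-\phi f|\le C_\phi h\,K_\sigma*\rho$, and the right-hand side tends to zero in $L^2$. Identifying $\nu$ with its density, we obtain $f_\infty\nu=f_\infty^2$ almost everywhere.

The function $f_\infty/\nu$ belongs to $H^1_{\mathrm{loc}}$ and takes only the values $0$ and $1$, so it is constant. Hence $f_\infty=\nu$, and $2\cE(\rho)=\|f-K_h*\nu\|_2^2\to0$. \hfill$\square$

\subsection{Proofs of Theorems 1 and 2}

We take $T$ to be the time $t$ in the respective statement. We will use
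\begin{equation}\label{eq:norm}
 \dBL(\mu,\nu)\le|z-1|+\dBL(\rho,\nu)\le2\dBL(\rho,\nu).
\end{equation}

\noindent\textbf{Proof of Theorem 1.} Consider any limit $\se$ from Lemma~2. By Lemma~3, $G\ge0$ on $\cS$. Hence $\se$ is nonincreasing and stays below $\cE_*-c_0$.

For almost every $t$, the value $\se(t)$ lies in the null set $\cE(\cS)$. The derivative of a monotone function vanishes almost everywhere on the preimage of a null set~\cite{SV}. Thus $\se'=0$ almost everywhere. By (iii), $\se'(t)\le-\Gamma_t(G)$ almost everywhere, so $\Gamma_t(G)=0$ for almost every $t$. Lemma~3 now shows that $\Gamma_t$ is concentrated on $\{0,\nu\}$. The zero measure is excluded because $\se<\cE_*$. Therefore $\se=0$ almost everywhere and, by monotonicity, $\se(T)=0$.

Applying Lemma~2 to the events $\{\cE(\rho_T)>\delta'\}$ shows that $\cE(\rho_T)\to0$ in probability. On each compact set $\{\rho:\rho(1+|x|^2)\le A\}$, the functional $\cE$ is continuous and vanishes only at $\nu$. Lemma~1 therefore gives $\dBL(\rho_T,\nu)\to0$ in probability. The theorem follows from Eq.~\eqref{eq:norm} and $\dBL(\pi_\beta,\nu)\to0$. \hfill$\square$

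\medskip
\noindent\textbf{Proof of Theorem 2.} Fix a small $\delta'>0$, and take $\sigma\le1$ so small that Lemma~4 applies. By compactness, there is a $g_0>0$ such that $G\ge g_0$ on $\{\rho\in\cS:\delta'\le\cE(\rho)\le\cE_*-c_0\}$.

Consider any limit $\se$ from Lemma~2. It is nonincreasing on every interval on which it exceeds $\delta'$. Also, $\se(t)-Ct$ is nonincreasing, so $\se$ has no upward jumps. Consequently, if $\se(t)>\delta'$, then $\se>\delta'$ on all of $[0,t]$, and
\begin{equation}\label{eq:decay}
 \se(t)\le\cE_*-c_0-g_0t .
\end{equation}
Thus $\se(T)\le\delta'$ whenever $T\ge t_0:=\cE_*/g_0$. By Lemma~2, $\P(\cE(\rho_T)>2\delta')\to0$.

Recall that $2\cE(\rho)=\|K_h*(\rho-\nu)\|_2^2$ with $h=\sigma/\sqrt2$. We cut off a test function at radius $A\ge1$ and convolve it with $K_h$. With Lemma~1, this gives
\[
 \limsup_{\beta\to\infty}\E\,\dBL(\rho_T,\nu)\le C\big(A^{-1}+A^{d/2}\sqrt{\delta'}+\sigma\big),
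\]
where $C$ does not depend on $\sigma$, $A$, or $\delta'$. Choose first $A$, then $\delta'$, then $\sigma_0$, and use Eq.~\eqref{eq:norm}. \hfill$\square$

\subsection{Proof of Theorem 3}

Fix $a<y$ such that $U'<0$ on $[a,y)$. The functions $g_\beta=(\log p)'$ converge to $g$ locally in $C^1$. For large $\beta$ they therefore have a zero $x_\beta\to x_*$, and
\begin{equation}\label{eq:g}
 c(x_\beta-x)\le g_\beta(x)\le C(x_\beta-x)\qquad\text{on }[a,x_\beta].
\end{equation}
Put $\psi=\log p-\log K*\mu$, so that $-\Lambda_i=\psi(x_i)-\mu(\psi)$. Let $\diam$ be the diameter of the ensemble. The quantity $\sigma^2(\log K*\mu)'(x)$ is a weighted average of the differences $x_i-x$. Hence, on the convex hull of the particles,
\begin{equation}\label{eq:psi}
 |\psi'-g_\beta|\le\diam/\sigma^2 .
\end{equation}
Jumps never enlarge this hull.

We will use the following consequence of optional stopping. Let $\phi\ge0$ satisfy $\phi(y)\le\alpha$, and suppose that the drift of $\mu(\phi)$ is at most $C\beta^4\alpha$ up to some stopping time. Then the probability that a particle reaches $\{\phi\ge1\}$ by that time and by time $T$ is at most
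\begin{equation}\label{eq:stop}
 C(1+T)N\beta^4\alpha .
\end{equation}

\emph{Step 1: small rates.} While all particles lie in $[a,x_*]$, we have $|\Lambda_i|\le C$. Normalize $U(y)=0$, and let $h_0=\min\{U(a),U(x_*)\}>0$. For $\phi=e^{\beta(U-h_0)/2}$,
\[
 \phi''+b\phi'-\omega\Lambda\phi\le\big(C\beta+C\tau-\tfrac14\beta^2U'^2\big)\phi
\]
at the particles. On $[a,x_*]\cap\{U\ge h_0/2\}$, the function $|U'|$ is bounded away from zero. The right-hand side is therefore negative there if $\tau\le c_1\beta^2$ with a small constant $c_1$. Elsewhere in $[a,x_*]$ we have $\phi\le e^{-\beta h_0/4}$. Equation~\eqref{eq:stop} proves the theorem for $\tau\le c_1\beta^2$.

\emph{Step 2: the position of a narrow ensemble.} From now on let $\tau>c_1\beta^2$. We choose a large constant $A$, then a small constant $\lambda$, and put
\[
 \ell=\lambda\beta/\sqrt\tau,\qquad H=\beta\ell=\lambda\beta^2/\sqrt\tau,\qquad x^\circ=x_\beta-A\ell .
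\]
We may assume $H\ge1$, since Eq.~\eqref{eq:lower} is trivial otherwise. Thus $\tau\le\beta^4$. Since $\ell\le\lambda/\sqrt{c_1}$, we can also arrange that $x^\circ-\ell>(y+x_*)/2$.

Let $\zeta'$ be the first time at which a particle leaves $(a,x^\circ)$ or $\diam$ reaches $2\ell$. For large $\beta$ we have $\zeta'\le\zeta$. Before $\zeta'$, Eqs.~\eqref{eq:g} and \eqref{eq:psi} show that $\psi$ is increasing on the hull, provided $A$ is large.

For an exit at $a$, take $\phi=e^{-\theta\beta(x-a)}$ with a small constant $\theta>0$. The selection term in Eq.~\eqref{eq:gen} is $\omega\operatorname{Cov}_\mu(\psi,\phi)$. It is nonpositive because $\psi$ increases and $\phi$ decreases. On $[a,(a+y)/2]$ we have $b\ge c\beta$, and hence $\phi''+b\phi'\le0$. To the right of this interval, $\phi\le e^{-c\beta}$. Thus Eq.~\eqref{eq:stop} applies with $\alpha=e^{-c\beta}$.

For an exit at $x^\circ$, take $\phi=e^{\theta\beta(x-x^\circ)}$. On $[x^\circ-\ell,x^\circ]$ we have $b\le-c\beta$, and hence $\phi''+b\phi'\le-c'\beta^2\phi$ for small $\theta$. The constant $c'$ does not depend on $\lambda$. If a particle lies in this interval, then $|\psi'|\le CA\ell$ on the hull, and so
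\[
 \omega|\Lambda_i|\le CA\tau\ell^2=CA\lambda^2\beta^2\le c'\beta^2
\]
for small $\lambda$. Such particles therefore make a nonpositive contribution to the drift. All others have $\phi\le e^{-\theta H}$, and Eq.~\eqref{eq:stop} applies with $\alpha=e^{-\theta H}$.

\emph{Step 3: the ensemble stays narrow.} We divide time into windows. Suppose that a window starts before $\zeta'$ with $\diam\le\ell$. Let $\gamma$ be the value of $g_\beta$ at the rightmost particle at that moment, and put $u=\omega\gamma\ell$. By Eq.~\eqref{eq:g},
\[
 cA\lambda^2\beta^2\le u\le C\beta^4 .
\]
We give the window the length $\kappa H/u$, where the constant $\kappa>0$ is chosen after $\lambda$. At most $C(1+T)\beta^4$ windows start before time $T$. It suffices to show that, conditionally on the past, the following holds with probability at least $1-CNe^{-cH}$: the diameter stays below $2\ell$ until the window ends or $\zeta'$ occurs, and it is at most $\ell$ at the end of the window if $\zeta'$ has not occurred.

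Label each particle with the position $a_i$ of its ancestor at the start of the window, and let $\delta_0=10^{-3}$. We stop the process at $\zeta'$ or when some $|x_i-a_i|$ reaches $\delta_0\ell/4$. Until then, $\diam\le(1+\delta_0/2)\ell$. For large $A$, Eqs.~\eqref{eq:g} and \eqref{eq:psi} also give
\begin{equation}\label{eq:slope}
 0.9\gamma\le\psi'\le1.1\gamma\ \text{ on the hull},\qquad\omega|\Lambda_i|\le2u .
\end{equation}

Each of the two sums $Y_\pm=\sum_ie^{\pm\beta(x_i-a_i)}$ starts at $N$ and has drift at most $(C\beta^2+2u)Y_\pm\le C'uY_\pm$. Choose $\kappa$ so that $C'\kappa\le\delta_0/8$. The maximal inequality for supermartingales shows that some displacement reaches $\delta_0\ell/4$ during the window with probability at most $2Ne^{-\delta_0H/8}$.

If the initial diameter is at most $(1-\delta_0)\ell$, this proves the claim. Otherwise, define two classes. The front class consists of the descendants of particles that start within $\delta_0\ell$ of the rightmost one. The rear class is defined in the same way from the leftmost one. If either class dies out and the process is not stopped, the final diameter is at most $\ell-\delta_0\ell+\delta_0\ell/2<\ell$. It remains to bound the probability that both survive.

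Let $n_+$ and $n_-$ be the sizes of the front and rear classes. While both are nonempty, let $r_\pm$ be the averages of $-\omega\Lambda_i$ over them. By Eq.~\eqref{eq:slope},
\begin{equation}\label{eq:r}
 r_+\ge-2\delta_0u,\qquad r_-\le2\delta_0u,\qquad r_+-r_-\ge u/2 .
\end{equation}
The size $n_\pm$ changes by steps of one, at total rate at most $4un_\pm$, and it has drift $r_\pm n_\pm$ by Eq.~\eqref{eq:gen}. Let
\[
 Z=\log(n_++64)-\log(n_-+1).
\]
Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we see that the drift of $Z$ is at least
\[
 \frac{n_+}{n_++64}\Big(r_+-\frac u{16}\Big)-\frac{n_-}{n_-+1}\,r_- .
\]
If $r_-\le-u/4$, this is at least $u/16-2\delta_0u$. Otherwise $r_+\ge u/4$ by Eq.~\eqref{eq:r}, and it is at least $3u/1040-2\delta_0u$. In both cases the drift is at least $u/2000$.

The jumps of $Z$ are bounded, and their squares accumulate at rate at most $Cu$. For a small absolute constant $\theta'\le1/2$, the process $e^{-\theta'Z}$ therefore has drift at most $-cu\,e^{-\theta'Z}$ while both classes survive. Since $|Z|\le\log(N+64)$, the probability that both survive the whole window without the process being stopped is at most $(N+64)e^{-c\kappa H}$.

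Summing over the windows and adding the two exit probabilities of Step~2 proves Eq.~\eqref{eq:lower}. \hfill$\square$

\section{Implementation as a sampler}\label{sec:impl}

Theorems 1 and 2 give the correct locations and weights of the wells. To obtain the correct distribution inside each well, it is enough to switch off the birth-death process for one unit of time.

\medskip
\noindent\textbf{Corollary 1.} In the setting of Theorem~1, run the particle system until time $t>0$, and then run independent Langevin dynamics for one unit of time. Fix $k$, and select $k$ distinct particles uniformly at random. As $\beta\to\infty$:
\begin{enumerate}
\item[(a)] the total variation distance between their joint law and $\pi_\beta^{\otimes k}$ tends to zero;
\item[(b)] with probability tending to one, at most $\tau N$ birth-death events occur.
\end{enumerate}
In the setting of Theorem~2 with $\nu_\beta=K_s*\pi_\beta$ and $t\ge t_0$, statement (b) holds as well. The upper limit of the distance in (a) is then at most $Ck(\delta+s)$, where $C$ depends only on the landscape.

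\medskip
\noindent\textbf{Proof.} Choose a small $r>0$, and let $B_j$ be the ball of radius $r$ around $y_j$. By cutting off $V$ and the Taylor remainder of $U$, we find for large $\beta$ a $c\beta$-strongly convex potential on $\R^d$ that agrees with $\beta U+V$ on the doubled ball.

A diffusion started in $B_j$ leaves the doubled ball within unit time with probability $o(1)$. This follows from the Lyapunov function $e^{\theta\beta|x-y_j|^2}$ with small $\theta$. For the strongly convex potential, the laws at time one started from $x$ and $x'$ have relative entropy at most $c\beta|x-x'|^2/(e^{2c\beta}-1)$, by the log-Harnack inequality~\cite{BGL}. Its Gibbs measure is within $o(1)$ of $\pi_\beta(\cdot\,|\,B_j)$ in total variation. Hence, uniformly over starting points in $B_j$, the law at time one is within $o(1)$ of $\pi_\beta(\cdot\,|\,B_j)$.

Now $\pi_\beta(B_j)\to w_j$. The quantity $\sum_j\E|\mu_t(B_j)-w_j|$ tends to zero under Theorem~1, and has upper limit at most $C(\delta+s)$ under Theorem~2. The selected particles evolve independently in the last stage, and $N\to\infty$. This proves the claims about total variation.

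For (b), the proofs of Theorems 1 and 2 show that every limit $\se$ stays below $\cE_*$ by a fixed margin; for Theorem~2, use Eq.~\eqref{eq:decay} and take $\delta'<\cE_*/2$. We also have $\cE(\rho)\ge\cE_*-Cz$. By Lemma~2(i), there is a $c>0$ such that $z\ge c$ on $[0,t]$ with probability tending to one. By Eq.~\eqref{eq:rate} and Proposition~1, the expected number of events before $z$ falls below $c$ is at most $C\tau N\av{\rho(|S|)}=o(\tau N)$. \hfill$\square$

\section{Applications}\label{sec:appl}

\subsection{The quartic double well}

Let $U=x^4-4x^2$ and $V=b_0x$ with $b_0>0$. This is the family used in Ref.~\cite{PHHV} to test the effect of the barrier height, with the tilt held fixed. The barrier height is $4\beta+O(1)$, and the deeper well is near $y=-\sqrt2$. A direct calculation gives
\[
 \sigma^2g(x)=\sqrt2\tanh\big(\sqrt2\,x/\sigma^2-\sqrt2\,b_0\big)-x .
\]
This function is convex on $(-\infty,0]$, positive at $-\sqrt2$, and negative at $0$. Hence $x_*\in(-\sqrt2,0)$ and $g'(x_*)<0$. Since $U'>0$ on $(-\sqrt2,0)$, Theorem~3 applies with $x^\dagger=0$ for every bandwidth. Theorem~1 applies as well.

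Start all particles at $y$. With probability tending to one as $\beta\to\infty$, the following holds.
\begin{itemize}
\item If $\tau\le\beta^2$ and $N$ is polynomial in $\beta$, no particle reaches the barrier top before time $e^{c\beta}$.
\item If $\tau\le\beta^{4-\eps}$ with $0<\eps\le2$ and $N$ is polynomial in $\beta$, no particle reaches it before time $\exp(c\beta^{\eps/2})$.
\item If $\tau=\beta^{4+\eps}$ and $N=\lceil\tau^2\rceil$, both wells carry their equilibrium weights up to $o(1)$ at any fixed positive time, after $O(\beta^{12+3\eps})$ birth-death events.
\end{itemize}
In particular, the exponent $4$ in Theorem~1 cannot be lowered, whichever polynomial number of particles is used.

\subsection{The two-dimensional Wolfe-Quapp potential}

Split the Wolfe-Quapp potential of Ref.~\cite{PHHV} into its even part $U=x^4+y^4-2x^2-4y^2+xy$ and its tilt $V=0.3x+0.1y$. The global minimizers of $U$ have $xy<0$. In that region, with $X=x^2$ and $Y=y^2$,
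\[
 U=X^2+Y^2-2X-4Y-\sqrt{XY},
\]
which is strongly convex in $(X,Y)$. Thus $U$ has exactly two global minimizers, both nondegenerate. Theorem~1 and Corollary~1 apply for every bandwidth, with $\tau\ge\beta^{4+\eps}$ and $N\ge\tau^{5/2}$.

\section{Summary and Outlook}\label{sec:summary}

We have shown that birth-death augmented Langevin dynamics can discover metastable states, with polynomially many particles and birth-death events. For collinear global minima, the unmodified term $\Lambda^{\mathrm{mu}}$ achieves this once the rate factor exceeds the power $4+\eps$ of the barrier height. For the quartic double well, no power below four suffices. For general arrangements of the minima, two bandwidths give any fixed accuracy.

The results have limits. They are asymptotic in $\beta$, and the compactness argument gives no explicit rate. We expect the required barrier height to be very large when the bandwidth is small compared with the distance between the wells. Sampling $\pi_\beta$ requires the smoothed target to be known, as in Ref.~\cite{PHHV}; only the exploration statement of Theorem~2 with $\nu_\beta=K_s$ dispenses with this. We have also not controlled the relative error in the barrier regions or the effect of time discretization, and we have not tried to minimize the number of particles.

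Two further questions remain open. The first is whether equal bandwidths suffice for three or more global minima that are not collinear. By our proof, this would follow from an analog of Lemma~3 for such targets. The second is the threshold for underdamped dynamics, where the noise does not act directly on the positions and Step~2 of Proposition~1 would need a hypoelliptic replacement.

\end{document}
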